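\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1.} }

\begin{document}

\title{A short derivation of the covariance of causal effect estimators for binary v-structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kuipers and Moffa [arXiv:2503.14242] used generating functions to find the covariance of two causal effect estimators in a binary v-structure, and deduced that a mixture of the two is more precise than both. We recover these results by writing each estimator as a shared part plus a part of its own. Up to the exponentially small effect of empty cells, the three parts are uncorrelated. The covariance is then the variance of the shared part, and each estimator's variance exceeds it by the variance of its own part. One argument covers both random and block randomised treatment.
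\end{abstract}

\section{Recap}

We observe $N$ units from the binary v-structure $X\to Y\leftarrow Z$. The $Z_i$ are independent Bernoulli$(p_Z)$ variables, independent of the treatment vector $\mathbf X$. Given $\mathbf X$ and $\mathbf Z$, the $Y_i$ are independent, with success probability $\mu_{xz}$ when $(X_i,Z_i)=(x,z)$. This is $p_{Y,2x+z}$ in \citet{km25}. The treatments are either independent Bernoulli$(\xi)$ variables (\emph{random} $X$), or exactly $N\xi$ of them equal 1 (\emph{fixed} $X$). We assume $0<\xi,p_Z<1$ and write
\begin{align*}
\xi_1&=\xi, & \pi_1&=p_Z, & \sigma_{xz}^2&=\mu_{xz}(1-\mu_{xz}), & b_x&=\mu_{x1}-\mu_{x0},\\
\xi_0&=1-\xi, & \pi_0&=1-p_Z, & \bar\sigma_x^2&=\textstyle\sum_z\pi_z\sigma_{xz}^2, & v&=\pi_0\pi_1 .
\end{align*}

Let cell $(x,z)$ contain $n_{xz}$ units with average outcome $\bar Y_{xz}$, and let $n_x=n_{x0}+n_{x1}$ be the size of arm $x$. The raw estimator $R$ and the marginalisation estimator $M$ differ only in their weights. With $s_x=2x-1$,
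\begin{equation}\label{RM}
R=\sum_{x,z}s_xw_{xz}\bar Y_{xz},\qquad M=\sum_{x,z}s_x\bar w_z\bar Y_{xz},\qquad
w_{xz}=\frac{n_{xz}}{n_x},\quad \bar w_z=\frac{n_{0z}+n_{1z}}{N}.
\end{equation}

These expressions involve $0/0$ when a cell is empty. In both designs that event has probability
\[
\varepsilon\le\sum_{x,z}e^{-N\xi_x\pi_z}.
\]
On it we allow $R$ and $M$ to take any values in $[-1,1]$, and we write $\doteq$ for equality up to an absolute constant times $\varepsilon$. The formulae of \citet{km25} leave this error implicit, and Appendix~\ref{app:empty} shows that it cannot be removed from them. The reciprocal of a zero count is always read as 0.

\citet{km22} obtained $V[R]$ and $V[M]$ from generating functions. \citet{km25} added the covariance, computing eight mixed moments for each design, and compared the three quantities by asymptotic expansion. In sampling terms $M$ is the post-stratified estimator, for which conditioning on the cell counts is the standard tool \citep{hs79,colnet}. Closest to our approach are \citet{msy13}, who derive the variances of both estimators and compare them with blocking on $Z$. We borrow the conditioning and that benchmark. Our contribution is the splitting \eqref{split}, which identifies the covariance with the benchmark and gives both comparisons directly. No result of these papers is assumed.

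\section{Combining the estimators}

Define the two gaps
\[
G_R=V[R]-C[R,M],\qquad G_M=V[M]-C[R,M].
\]
The combination $P(\alpha)=\alpha R+(1-\alpha)M$ of \citet{km25} has variance
\[
V[P(\alpha)]=C[R,M]+\alpha^2G_R+(1-\alpha)^2G_M .
\]
If both gaps are positive, the best weight is $\alpha^*=G_M/(G_R+G_M)$, and
\begin{equation}\label{gain}
V[P(\alpha^*)]=C[R,M]+\frac{G_RG_M}{G_R+G_M}<\min(V[R],V[M]).
\end{equation}
We therefore need the covariance and the signs of the gaps. We will see that all three quantities are themselves variances.

\section{Splitting the estimators}

Altering two $[-1,1]$-valued variables on an event of probability $\varepsilon$ moves their covariance by at most $6\varepsilon$: the mean of the product moves by at most $2\varepsilon$, and the product of the means by at most $4\varepsilon$. So we may treat empty cells as we find convenient. We set $\bar Y_{xz}=\mu_{xz}$ in an empty cell and $w_{xz}=\bar w_z$ in an empty arm. Then \eqref{RM} always defines values in $[-1,1]$.

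Introduce the noise $e_{xz}=\bar Y_{xz}-\mu_{xz}$ and the imbalance $d_{xz}=w_{xz}-\bar w_z$. Substituting in \eqref{RM} gives
\begin{equation}\label{split}
R=(T+W)+A,\qquad M=(T+W)+B,
\end{equation}
where
\begin{align*}
T&=\sum_{x,z}s_x\bar w_z\mu_{xz}, & A&=\sum_{x,z}s_xd_{xz}\mu_{xz},\\
W&=\sum_{x,z}s_xw_{xz}e_{xz}, & B&=-\sum_{x,z}s_xd_{xz}e_{xz}.
\end{align*}
If the arms are balanced in $Z$, as under blocking on $Z$, both estimators equal $T+W$. Otherwise $R$ picks up the imbalance times the true means, and $M$ picks up the imbalance times the noise.

\runin{The four parts are uncorrelated}
We use two facts.
\begin{itemize}
\item[(i)] Given $\mathbf X$ and $\mathbf Z$, the $e_{xz}$ are independent, with mean 0 and variance $\sigma_{xz}^2/n_{xz}$.
\item[(ii)] $E[d_{xz}\mid\mathbf X,\bar w_1]=0$. Indeed the $Z_i$ are exchangeable, so under this conditioning every unit has $Z_i=z$ with probability $\bar w_z$.
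\end{itemize}
By (i), $W$ and $B$ have mean 0 and are uncorrelated with every function of $(\mathbf X,\mathbf Z)$, including $T$ and $A$. By (ii), $A$ has mean 0 and is uncorrelated with $T$, which is a function of $\bar w_1$. For the last pair, (i) and then (ii) give
\[
C[W,B]=-\sum_{x,z}\sigma_{xz}^2E\Big[\frac{w_{xz}d_{xz}}{n_{xz}}\Big]
\doteq-\sum_{x,z}\sigma_{xz}^2E\Big[\frac{d_{xz}}{n_x}\Big]=0,
\]
because $w_{xz}/n_{xz}=1/n_x$ unless the cell is empty. Hence, for every $N$ and both designs,
\begin{equation}\label{main}
\boxed{\;C[R,M]\doteq V[T]+V[W],\qquad G_R\doteq V[A],\qquad G_M\doteq V[B].\;}
\end{equation}

\runin{Their variances}
Put $h_x=E[1/n_x]$. Since $T$ is a constant plus $(b_1-b_0)\bar w_1$, we have $V[T]=v(b_1-b_0)^2/N$. By (i),
\[
V[W]=\sum_{x,z}\sigma_{xz}^2E[w_{xz}/n_x]=\sum_x\bar\sigma_x^2h_x,\qquad
V[B]=\sum_{x,z}\sigma_{xz}^2E[d_{xz}^2/n_{xz}].
\]
Finally,
\begin{equation}\label{d}
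d_{xz}=\frac{n_{1-x}}{N}(w_{xz}-w_{1-x,z}),
\end{equation}
so $A=(w_{11}-w_{01})(n_0b_1+n_1b_0)/N$. This is the imbalance-times-slope term familiar from regression adjustment \citep{lin13}. Given $\mathbf X$ with both arms occupied, $w_{11}-w_{01}$ has mean 0 and variance $vN/(n_0n_1)$. The conditional variance of $A$ is therefore
\begin{equation}\label{square}
v\,\frac{(n_0b_1+n_1b_0)^2}{Nn_0n_1}=v\left(\frac{b_1^2}{n_1}+\frac{b_0^2}{n_0}-\frac{(b_1-b_0)^2}{N}\right).
\end{equation}
Averaging over $\mathbf X$ and collecting these values in \eqref{main}, we arrive at
\begin{align}
C[R,M]&\doteq\bar\sigma_1^2h_1+\bar\sigma_0^2h_0+\frac{v(b_1-b_0)^2}{N},\label{cov}\\
G_R&\doteq v\left(b_1^2h_1+b_0^2h_0-\frac{(b_1-b_0)^2}{N}\right),\label{GR}\\
G_M&\doteq\sum_{x,z}\sigma_{xz}^2E\Big[\frac{d_{xz}^2}{n_{xz}}\Big].\label{GM}
\end{align}
For fixed $X$ we have $h_x=1/(N\xi_x)$. For random $X$ we have $h_x=H(N,\xi_x)$, where
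\[
H(n,p)=\sum_{k=1}^n\binom nk\frac{p^k(1-p)^{n-k}}{k}.
\]

\subsection{Checks against the earlier formula}

Comparing coefficients shows that
\[
H(n,p)=np(1-p)^{n-1}\,{}_3F_2\Big(1,1,1-n;2,2;-\frac{p}{1-p}\Big).
\]
Also, $\frac1k\binom Nk=\frac1k\binom{N-1}k+\frac1N\binom Nk$ gives
\[
H(N,p)=(1-p)H(N-1,p)+\frac{1-(1-p)^N}{N}.
\]
Let $\bar\mu_x=\sum_z\pi_z\mu_{xz}$, so that $\bar\sigma_x^2+vb_x^2=\bar\mu_x(1-\bar\mu_x)$. For random $X$, \eqref{cov} becomes
\begin{equation}\label{km}
C[R,M]\doteq\sum_x\left[\bar\sigma_x^2(1-\xi_x)H(N-1,\xi_x)+\frac{\bar\mu_x(1-\bar\mu_x)}{N}\right]-\frac{2vb_0b_1}{N}.
\end{equation}
This is the hypergeometric formula of \citet{km25}, with two misprints corrected. The exponent $N-2$ in its first line should be $N-1$, as in the next three lines. Its last term should carry a minus sign, as it does in their asymptotic expansion.

Their example has $N=100$, $\xi=\frac13$, $p_Z=\frac23$ and $(\mu_{00},\mu_{01},\mu_{10},\mu_{11})=(\frac16,\frac12,\frac13,\frac56)$. Here \eqref{cov} reads
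\[
\tfrac16H(100,\tfrac13)+\tfrac{23}{108}H(100,\tfrac23)+\tfrac1{16200}\approx0.008378 .
\]
The square root is $0.09153$, matching their analytical and simulated values.

\subsection{Asymptotics}

Let $\xi$ and $p_Z$ stay in a compact subset of $(0,1)$, on which the implied constants may depend. Then $\varepsilon$ is exponentially small. We need only the classical expansion of an inverse binomial moment \citep[see][]{stephan},
\begin{equation}\label{H}
H(n,p)=\frac1{np}+\frac{1-p}{(np)^2}+O(n^{-3}).
\end{equation}
To prove it, take $K\sim\mathrm{Bin}(n,p)$ and $u=1-K/(np)$. For $K\ge1$,
\[
\frac1K=\frac{1+u+u^2+u^3}{np}+\frac{u^4}{K}.
\]
Here $E[u]=0$, $E[u^2]=(1-p)/(np)$, and $E[u^3]$ and $E[u^4]$ are $O(n^{-2})$. All terms are bounded, and $K\ge np/2$ outside an exponentially unlikely event, by the inequality $\Pr(|K-np|\ge nt)\le2e^{-2nt^2}$ of \citet{hoeffding}. Taking expectations gives \eqref{H}.

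\runin{The covariance}
For random $X$, \eqref{cov} and \eqref{H} give
\[
N\,C[R,M]=\sum_x\bar\sigma_x^2\left(\frac1{\xi_x}+\frac{1-\xi_x}{N\xi_x^2}\right)+v(b_1-b_0)^2+O(N^{-2}).
\]

\runin{The gap for $R$}
Put $\gamma=\xi_0b_1+\xi_1b_0$. By \eqref{GR} and the algebraic identity \eqref{square},
\begin{equation}\label{asR}
NG_R=\frac{v\gamma^2}{\xi_0\xi_1}+v\sum_xb_x^2\Big(Nh_x-\frac1{\xi_x}\Big)+O(N\varepsilon).
\end{equation}
The middle term vanishes for fixed $X$. For random $X$, \eqref{H} shows that it is $O((b_0^2+b_1^2)/N)$, and non-negative for large $N$.

\runin{The gap for $M$}
Condition on $\mathbf X$ with both arms occupied, and abbreviate $n=n_x$, $n'=n_{1-x}$, $\pi=\pi_z$. In \eqref{d}, $w_{1-x,z}$ has mean $\pi$ and variance $v/n'$, and is independent of $n_{xz}\sim\mathrm{Bin}(n,\pi)$. Averaging over it first and then expanding the square,
\begin{align}
E\Big[\frac{d_{xz}^2}{n_{xz}}\Bigm|\mathbf X\Big]
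&=\frac{n'^2}{N^2}\,E\Big[\frac{(n_{xz}/n-\pi)^2+v/n'}{n_{xz}}\Bigm|\mathbf X\Big]\nonumber\\
&=\frac{n'^2}{N^2}\left[\Big(\pi^2+\frac v{n'}\Big)H(n,\pi)-\frac\pi n+\frac{2\pi(1-\pi)^n}{n}\right].\label{cell}
\end{align}
When $t=n/N$ lies in $[\xi_x/2,(1+\xi_x)/2]$, \eqref{H} turns this into
\[
\frac{n'^2}{N^2}\left[\frac{1-\pi}{n^2}+\frac{1-\pi}{nn'}\right]+O(N^{-3})
=\frac{1-\pi}{N^2}\cdot\frac{1-t}{t^2}+O(N^{-3}).
\]
For fixed $X$, $t=\xi_x$. For random $X$, values of $t$ outside the interval are exponentially unlikely and $d_{xz}^2/n_{xz}\le1$, so they are negligible. As $t$ has mean $\xi_x$ and variance at most $1/N$, a second-order Taylor expansion lets us replace $t$ by $\xi_x$ at a cost of $O(N^{-3})$. In both designs, then,
\begin{equation}\label{asM}
N^2G_M=\sum_{x,z}\sigma_{xz}^2(1-\pi_z)\frac{1-\xi_x}{\xi_x^2}+O(N^{-1}).
\end{equation}

\runin{The scaling limit}
\citet{km25} parametrise the outcome by
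\begin{align*}
\mu_{00}&=q_0-C-Dp_Z, & \mu_{01}&=q_0+C+D(1-p_Z),\\
\mu_{10}&=q_1-C+Dp_Z, & \mu_{11}&=q_1+C-D(1-p_Z).
\end{align*}
Thus $b_0=2C+D$, $b_1=2C-D$ and $\gamma=2C+(2\xi-1)D$. If $C$ and $D$ are $O(N^{-1/2})$, then $\sigma_{xz}^2=q_x(1-q_x)+O(N^{-1/2})$. Equations \eqref{asR} and \eqref{asM} now give their two expansions, for either design:
\begin{align}
NG_R&=\frac{p_Z(1-p_Z)}{\xi(1-\xi)}\big[2C+(2\xi-1)D\big]^2+O(N^{-2}),\nonumber\\
NG_M&=\frac{q_1(1-q_1)(1-\xi)}{N\xi^2}+\frac{q_0(1-q_0)\xi}{N(1-\xi)^2}+O(N^{-3/2}).\label{scale}
\end{align}

\section{Conclusions}

Suppose that $\xi$ and $p_Z$ stay away from 0 and 1, that some $\sigma_{xz}^2$ stays away from 0, and that $|2C+(2\xi-1)D|\ge N^{-k}$ for some fixed $k$. This covers generic fixed parameters as well as the scaling limit. By \eqref{asR} and \eqref{asM}, both gaps are positive for all large $N$. With \eqref{gain}, this proves the result of \citet{km25}: for random or fixed $X$, and however empty cells are treated,
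\[
C[R,M]<\min(V[R],V[M])\qquad\text{and}\qquad V[P(\alpha^*)]<\min(V[R],V[M]).
\]
The conditions make precise their qualification that this holds in general. For instance, if $Z$ has no effect on $Y$ then $A=0$, and $G_R$ is only $O(\varepsilon)$.

The reason for the improvement is visible in \eqref{split}. The combined estimator is $T+W+\alpha A+(1-\alpha)B$, so it averages two uncorrelated errors, and $\alpha^*$ weights them by their inverse variances.

\appendix

\section{Closed forms for fixed $X$}

Fixed $X$ needs no separate argument, but we record the formulae. Setting $h_x=1/n_x$ in \eqref{cov} and \eqref{GR}, and inserting \eqref{cell} in \eqref{GM}, gives
\begin{align}
C[R,M]&\doteq\frac{\bar\sigma_1^2}{n_1}+\frac{\bar\sigma_0^2}{n_0}+\frac{v(b_1-b_0)^2}{N},\label{fixed}\\
V[R]&\doteq\frac{\bar\mu_1(1-\bar\mu_1)}{n_1}+\frac{\bar\mu_0(1-\bar\mu_0)}{n_0},\nonumber\\
V[M]&\doteq\frac{v(b_1-b_0)^2}{N}
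+\sum_{x,z}\frac{\sigma_{xz}^2}{N^2}\Big[\big(\pi_z^2n_{1-x}^2+vn_{1-x}\big)H(n_x,\pi_z)+\pi_z(N+n_{1-x})\Big].\nonumber
\end{align}
Take $n_0=66$ and $n_1=33$, with the other parameters as in the example above. Then \eqref{fixed} equals $\frac1{198}+\frac{23}{7128}+\frac1{16038}$, whose square root is $0.091321$, and $\sqrt{V[R]}\approx0.101660$. Both agree with the appendix of \citet{km25}. The expansion printed there omits the factor $1/N$ from the $q_1$ term of \eqref{scale}.

\section{The error from empty cells}\label{app:empty}

For $N\ge2$, no data-based rule for empty cells makes \eqref{km} or \eqref{fixed} an exact identity in the parameters. The expectation of any function of the data is a polynomial in $p_Z$ and the $\mu_{xz}$. A unit contributes a factor $\mu_{11}$ only together with a factor $p_Z$, so in each monomial the power of $\mu_{11}$ is at most that of $p_Z$. Sums and products preserve this property, so $C[R,M]$ has no term in $p_Z\mu_{11}^2$.

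That term has coefficient $-(1-\xi)H(N-1,\xi)$ in \eqref{km} and $1/N-1/n_1$ in \eqref{fixed}, and neither is zero. Writing $\doteq$ therefore only makes explicit a remainder already present in the earlier formulae.

\end{document}
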